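\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Generally Convergent Rational Iterations in One Matrix Unknown\\ Compute Only Square Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study iterations $X_{k+1}=R(X_k,A)$ given by a fixed formula in sums, products and inverses. The input $A$ is a complex matrix or a commuting tuple, and the single unknown has the same order as the input. The iteration is called generally convergent if it tends to an attracting fixed point for a dense set of inputs and starting matrices. Suppose that this holds in orders one and two, and that the limit is not rational in the input. We prove that the limit then solves a quadratic equation, and that on commuting arguments the iteration is, up to a shift, $X\mapsto(\Delta+\mu X)(X+\mu)^{-1}$, with $\Delta$ and $\mu$ rational in the input. Consequently, towers of such iterations, in the sense of Doyle and McMullen, compute exactly the algebraic functions that can be written with nested square roots. The matrix cube root is not among them, although for scalars such towers solve the quintic.
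\end{abstract}

\section{Introduction}\label{sec:1}

This paper determines which algebraic matrix functions can be computed by a rational fixed point iteration that needs no special starting matrix. The model problem is to find, for $A\in\C^{n\times n}$ and $p\ge2$, a matrix $X$ with
\begin{equation}\label{root}
X^p=A.
\end{equation}
More generally, we consider $P(X,A)=0$, where $P$ is an irreducible polynomial, $A$ is a matrix or a tuple of commuting matrices, and the solution commutes with $A$.

For $p=2$ the classical method is Newton's iteration
\begin{equation}\label{newton}
X_{k+1}=\tfrac12(X_k+X_k^{-1}A).
\end{equation}
It converges quadratically from suitable starting matrices that commute with $A$. Laasonen \cite{Laasonen} and Higham \cite{Higham86} showed that it can amplify errors that do not commute with $A$. The usual remedy is to couple two sequences, and stable coupled methods are known for square roots \cite{Higham97,Gawlik19} and for $p$th roots \cite{Iannazzo,Gawlikp}. These methods depend on prescribed starting values.

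A second family of methods corrects its own errors; see \cite{BIMM} for a recent use of this property. For positive definite $A$, Ando \cite{Ando} and Sra \cite{Sra} proved the convergence of
\begin{equation}\label{sra}
X_{k+1}=[(X_k+A)^{-1}+(X_k+I)^{-1}]^{-1}.
\end{equation}
In search of global convergence at a lower cost, Oviedo, Lara and Dalmau \cite{OLD} proposed
\begin{equation}\label{fpm}
X_{k+1}=(A+\mu X_k)(X_k+\mu I)^{-1},\qquad \mu>0.
\end{equation}
Both methods converge only linearly, and both are limited to $p=2$. One may hope that a better formula removes these limitations. There is much room to look for one, because in any formula we can reorder the factors and add multiples of $XA-AX$ without changing its scalar form.

For scalars, the corresponding question was raised by Smale \cite{Smale}. An iteration is generally convergent if it converges for an open dense set of inputs and starting points. Newton's method for $z^p=a$ has this property for every $p$. McMullen \cite{McMullen} proved that the general polynomial of degree $d$ has a generally convergent rational iteration exactly when $d\le3$. Doyle and McMullen \cite{DM} considered towers, in which the limit of one iteration is an input of the next. They showed that towers solve exactly the equations whose Galois groups have only cyclic groups and $A_5$ as composition factors. These include the quintic. We know of no earlier classification of this kind for matrices.

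Here we obtain one. We treat formulas in sums, products and inverses with constant complex coefficients. There is one unknown, of the same order as the input, and its limit is required to be an attracting fixed point. Under these conditions we prove the following.
\begin{itemize}
\item If an iteration is generally convergent for complex inputs of orders one and two, and its limit is not rational in the input, then it solves a quadratic equation. On commuting arguments it is \eqref{fpm}, up to a shift and with $A$ and $\mu$ replaced by rational functions of the input. In particular, it is only linearly convergent for general inputs (Theorem~\ref{rigid}).
\item Towers of generally convergent iterations compute an algebraic matrix function if and only if it can be written with nested square roots (Theorem~\ref{tower}). For \eqref{root}, this means that $p$ is a power of two.
\end{itemize}

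A linear stability analysis does not settle the general question. When one solution loses its stability, the iterates may simply move to another, and this is what happens in the generally convergent method of Section~\ref{sec:2}. We have to show that a scalar map of higher degree always creates a spurious attractor. To do so, we let the input approach a Jordan block, where two solutions merge modulo similarity. If no spurious attractor exists, the multipliers of these two solutions must be reciprocal, and monodromy rules this out. The reciprocity is proved with an $\ell$-adic absolute value, for which orbits cannot leave a disc containing both solutions.

Section~\ref{sec:2} gives the definitions and a generally convergent form of \eqref{fpm}. Section~\ref{sec:3} proves the main obstruction. Section~\ref{sec:4} derives the classification and shows that the restriction on the order of the unknown is necessary. Section~\ref{sec:5} concludes.

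\section{Generally convergent fixed point methods}\label{sec:2}

Let $V\subset\C^m$ be an irreducible algebraic variety from which a hypersurface containing the singular points has been deleted. Let $K$ be its field of rational functions. Topological terms refer to the Euclidean topology. An \emph{input of order $n$} is a tuple $A=(A_1,\dots,A_m)$ of simultaneously diagonalizable $n\times n$ matrices whose joint eigenvalues $a_1,\dots,a_n$ lie in $V$. For \eqref{root} we have $m=1$ and $K=\C(a)$.

A \emph{formula} $R(X,A)$ is a finite expression built from $X,A_1,\dots,A_m$ and complex multiples of $I$ by sums, products and inverses. The same expression is used for all $n$. It is \emph{defined} at $(X,A)$ if every matrix to be inverted is nonsingular. Since formulas commute with similarities, we take $A=\diag(a_1,\dots,a_n)$ and identify the inputs with $V^n$. A fixed point of $R(\cdot,A)$ is \emph{attracting} if $R$ is defined there and its Fr\'echet derivative with respect to $X$ has spectral radius less than one.

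\begin{definition}\label{gc}
The iteration $X_{k+1}=R(X_k,A)$ is \emph{generally convergent in order $n$} if, for a dense set of pairs $(A,X_0)\in V^n\times\C^{n\times n}$, the iterates are defined and converge to an attracting fixed point. It is \emph{generally convergent} if this holds for every $n$.
\end{definition}

Deleting another hypersurface from $V$ does not affect this property. We shall use two further observations.
\begin{itemize}
\item[(O1)] The set of pairs whose iterates tend to an attracting fixed point is open. If it is dense, then by Baire's theorem there is a dense set of inputs for each of which the successful starting matrices are dense.
\item[(O2)] An attracting fixed point is diagonal. Indeed, it is isolated, while its conjugates by nonsingular diagonal matrices form a connected set of fixed points.
\end{itemize}

Let $R$ be generally convergent in order one. For $n=1$ it reduces to a rational function $r_a(z)=R(z,a)$. We call $r\in K(z)$ the \emph{scalar map}, and write $\deg r$ for its degree in $z$. The set
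\[
\{(a,z): R \text{ is defined at }(z,a),\ r_a(z)=z,\ r_a'(z)\ne1\}
\]
is locally a graph over $V$. An irreducible component $C$ of this set that contains an attracting fixed point is an \emph{output variety}. Its function field, a finite extension of $K$, is an \emph{output field}. If the limits of the iteration solve $P(X,A)=0$, with $P$ irreducible over $K$, then the output field is $K[z]/(P)$.

The iteration \eqref{fpm} needs a modification to handle noncommuting starting matrices. Take $A=\diag(1,16)$, $\mu=1$ and any positive definite $X_0$ that is not diagonal. Then
\[
X_{k+1}=I+\diag(0,15)(X_k+I)^{-1}
\]
is lower triangular and its diagonal tends to $(1,4)$. Its off-diagonal entry is nonzero and is multiplied at each step by a factor tending to $-3/2$. Thus the convergence theorem of \cite{OLD} requires a restriction on $X_0$, such as the commuting choice made in the experiments there. The remedy is to alternate the side on which the inverse acts.

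\begin{algorithm}[H]
\caption{Alternating fixed point method}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $A,X_0\in\C^{n\times n}$ and $\mu>0$.
\FOR{$k=0,1,2,\dots$}
\STATE $X_{k+1/2}=(A+\mu X_k)(X_k+\mu I)^{-1}$;
\STATE $X_{k+1}=(X_{k+1/2}+\mu I)^{-1}(A+\mu X_{k+1/2})$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

Eliminating the half step gives
\begin{equation}\label{alt}
X_{k+1}=M-N(X_k+M)^{-1}N,\qquad M=\frac{A+\mu^2I}{2\mu},\quad N=\frac{A-\mu^2I}{2\mu}.
\end{equation}

\begin{proposition}\label{positive}
Let $A$ have no eigenvalue in $(-\infty,0]$. Then its principal square root $S$ is an attracting fixed point of \eqref{alt}. The iterates are defined and converge to $S$ for every $X_0$ outside a countable union of algebraic hypersurfaces.
\end{proposition}

\begin{proof}
The matrix $Z=(S-\mu I)(S+\mu I)^{-1}$ has spectral radius less than one. Since $M\pm S=(S\pm\mu I)^2/(2\mu)$, we have $(M+S)Z=N$ and $Z(M+S)Z=M-S$. Hence $S$ is a fixed point, with derivative $E\mapsto ZEZ$. Put
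\[
Y_0=(X_0+S)^{-1},\qquad Y_{k+1}=(M+S)^{-1}+ZY_kZ.
\]
This affine recurrence converges to its fixed point $(2S)^{-1}$. Each $\det Y_k$ is a polynomial in $Y_0$ that does not vanish at $(2S)^{-1}$. So all $Y_k$ exist and are nonsingular, unless $X_0$ lies on one of countably many hypersurfaces. Outside these, the Woodbury identity shows inductively that $X_k+M$ is nonsingular and $X_k=Y_k^{-1}-S$. Therefore $X_k\to S$.
\end{proof}

\begin{remark}
We claim no novelty for Proposition~\ref{positive}. In the variable $X+M$, \eqref{alt} is an iteration of the type studied by Anderson, Morley and Trapp \cite{AMT}. For $\mu=1$ it is \eqref{sra} with the step $X_{k+1}-X_k$ doubled.
\end{remark}

\section{Convergence analysis}\label{sec:3}

The scalar map of \eqref{alt} has degree one. The theorem at the end of this section shows that a higher degree is incompatible with general convergence, unless the output is rational. We begin with two lemmas of local dynamics. The first is the usual formal center manifold, over an arbitrary ring of coefficients.

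\begin{lemma}\label{graph}
Let $\cO$ be a commutative ring and let $s,v$ be two groups of variables. Let $G=(G_1,G_2)$ be a formal map over $\cO$ with no constant term and with linear part $(s,v)\mapsto(s,Bs+Lv)$, where $I-L$ is invertible over $\cO$. Then there is a unique vector $H$ of power series over $\cO$ such that $H(0)=0$ and
\[
G_2(s,H(s))=H\big(G_1(s,H(s))\big).
\]
\end{lemma}

\begin{proof}
Let $H_j$ be the homogeneous part of degree $j$. The terms of degree $j$ in the equation express $(I-L)H_j$ as a polynomial in the coefficients of $G$ and of $H_1,\dots,H_{j-1}$.
\end{proof}

We call $v=H(s)$ the \emph{invariant graph} and $g(s)=G_1(s,H(s))$ the \emph{central map}. An isolated fixed point of a holomorphic map will be called a \emph{trap} if all eigenvalues of the Jacobian lie in the open unit disc, except possibly for one simple eigenvalue equal to $1$. Powers of maps denote iterates. Part (a) of the next lemma is known, see Hakim \cite{Hakim}, and the other parts are a standard bifurcation argument.

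\begin{lemma}\label{trap}
\begin{itemize}
\item[(a)] Every trap attracts a nonempty open set.
\item[(b)] Let $F_t$ be holomorphic maps depending holomorphically on a point $t$ of a complex manifold. Let $\xi_0$ be a fixed point of $F_{t_0}$ that is a trap of $F_{t_0}^q$. Given a neighborhood of $\xi_0$, there is a nonempty open set of parameters $t$ for which $F_t^q$ has a trap in that neighborhood.
\item[(c)] Suppose also that $\xi_0=\xi(t_0)$ for a holomorphic family $\xi(t)$ of fixed points of $F_t$, with an eigenvalue $\psi(t)$ that is nonconstant near $t_0$ and satisfies $\psi(t_0)\ne1$ and $\psi(t_0)^q=1$. Then the traps in (b) can be chosen not to be fixed by $F_t$. For these $t$, a nonempty open set of points has orbits under $F_t$ that do not converge.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) are clear if $1$ is not an eigenvalue at the trap. Otherwise we choose coordinates $(s,v)$ centered at the trap, with $s\in\C$, in which the linear part is $(s,Lv)$. We choose a norm with $\|L\|<1$.

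(a) Call the map $G$. Its fixed point is isolated, so the ideal generated by the components of $G-\mathrm{id}$ contains a power of $s$. Hence the central map is not the identity. After scaling $s$, it is $s-s^{k+1}+\cdots$ with $k\ge1$. Subtract from $v$ the terms of $H$ of degree at most $k+1$. The map becomes
\[
s^+=s-s^{k+1}+O(\delta),\qquad v^+=Lv+O(\delta),\qquad \delta=|s|^{k+2}+|s|\,\|v\|+\|v\|^2.
\]
On the open set where $\re s^{-k}>\rho$ and $\|v\|<|s|^{k+1}$, we obtain
\[
(s^+)^{-k}=s^{-k}+k+O(|s|),\qquad \|v^+\|\le(\|L\|+O(|s|))\,|s|^{k+1}.
\]
For large $\rho$ this set is invariant, and its orbits tend to the origin.

(b) Solve the $v$-components of $F_t^q(s,v)=(s,v)$ by the implicit function theorem. The nearby fixed points of $F_t^q$ are then the zeros of one holomorphic function $\Theta(s,t)$, and $\Theta(\cdot,t_0)\not\equiv0$. By Weierstrass preparation, these fixed points are isolated for each $t$, and every irreducible component $\mathcal Z$ of the germ $\{\Theta=0\}$ is a finite branched cover of a neighborhood of $t_0$. The eigenvalue close to $1$ is holomorphic on $\mathcal Z$. By the maximum principle, either it is identically $1$, or it has modulus less than one on a nonempty open subset. The other eigenvalues stay in the unit disc. In both cases an open subset of $\mathcal Z$ consists of traps, and it projects onto an open set of parameters.

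(c) The family $\xi(t)$ contributes a factor $s-s(t)$ to $\Theta$. At a fixed point, $\partial_s\Theta$ is a nonzero multiple of $\det(DF_t^q-I)$. Since $\psi^q\not\equiv1$, this factor occurs only once, whereas $\Theta(\cdot,t_0)$ has a multiple zero. We can therefore take for $\mathcal Z$ another component, and discard its intersection with the graph of $\xi$. Finally, $I-DF_{t_0}(\xi_0)$ is invertible, so $\xi(t)$ is the only fixed point of $F_t$ near $\xi_0$. The last assertion follows from (a).
\end{proof}

From now until Theorem~\ref{main}, $R$ is generally convergent in order one, $\deg r\ge2$, and $C$ is an output variety. After deleting a hypersurface from $V$, we may assume that $\deg r_a\ge2$ for all $a\in V$ and that $C\to V$ is a finite unramified covering. The manifold $C$ is connected, because it is irreducible. We use the same letter for a point of $C$ and for its $z$-coordinate. The next statement is a special case of McMullen's rigidity theorem \cite{McMullen}, and we include its short proof.

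\begin{proposition}\label{constant}
The multiplier $r_a'(x)$ is a constant $\lambda$ on $C$, and $|\lambda|<1$.
\end{proposition}

\begin{proof}
A nonconstant regular function on $C$ omits only finitely many values. So a nonconstant multiplier equals a primitive $q$th root of unity, with $q\ge2$, at some $x\in C$. Since $\deg r_a^q\ge2$, the point $x$ is an isolated fixed point of $r_a^q$, hence a trap. Lemma~\ref{trap}(c), with parameter space $C$, contradicts (O1). Thus the multiplier is constant, and $|\lambda|<1$ because $C$ contains an attracting point.
\end{proof}

\subsection{Matrices of order two}

Assume in addition that $C\to V$ has at least two sheets. For $X\in\C^{2\times2}$ put
\[
\pi(X)=(X_{11},X_{22},X_{12}X_{21}),
\]
and for $a,b\in V$ define a rational map of $\C^3$ by
\[
F_{a,b}(\xi,\eta,u)=\pi\left(R\left(\begin{pmatrix}\xi&1\\u&\eta\end{pmatrix},\diag(a,b)\right)\right).
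\]
A matrix with $X_{12}\ne0$ is diagonally similar to one of the displayed form. On triangular matrices, $R$ acts on each diagonal entry by the scalar formula. Hence, for every $X$,
\begin{equation}\label{semi}
\pi\big(R(X,\diag(a,b))\big)=F_{a,b}(\pi(X)),
\end{equation}
and one side is defined exactly when the other is.

We have $F_{a,b}(\xi,\eta,0)=(r_a(\xi),r_b(\eta),0)$. If $x,y\in C$ lie over $a,b$, then $(x,y,0)$ is a fixed point of $F_{a,b}$. Its eigenvalues are $\lambda$, $\lambda$ and $\psi(x,y)$, where $\psi(x,y)$ is the derivative of the third component with respect to $u$. The function $\psi$ is regular on $C\times C$.

If $a=b$, then $R(X,aI)=r_a(X)=\alpha I+\beta X$, where $\beta$ is the divided difference of $r_a$ at the eigenvalues of $X$. So $u$ is multiplied by $\beta^2$, and
\begin{equation}\label{values}
\psi(x,x)=\lambda^2,\qquad \psi(x,y)=1\quad\text{if $x\ne y$ lie over the same point of $V$.}
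\end{equation}
In particular, $\psi$ is not constant on any open subset of $C\times C$.

\begin{lemma}\label{arc}
There are an injective holomorphic arc $\gamma(\eps)$ in $V$, defined near $\eps=0$, and lifts $x(\eps),y(\eps)$ to $C$ with $x(0)\ne y(0)$, such that
\begin{equation}\label{psis}
\psi_1(\eps)=\psi(x(0),y(\eps)),\qquad \psi_2(\eps)=\psi(y(0),x(\eps))
\end{equation}
and the product $\psi_1\psi_2$ are all nonconstant. The Taylor coefficients of $\gamma$, $x$ and $y$ lie in a finitely generated subring of $\C$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be a connected component of the set of pairs $(x,y)$ of distinct points of $C$ in the same fiber. Both projections $\Gamma\to C$ are coverings, so they are onto. On $\Gamma\times\Gamma$ consider
\[
\Psi\big((x,y),(\tilde x,\tilde y)\big)=\psi(x,\tilde y)\,\psi(y,\tilde x).
\]
Both factors are nonconstant, and $\Psi=1$ on the diagonal. Given $(x,y)$, we can choose $(\tilde x,\tilde y)\in\Gamma$ with $\tilde y=x$. All four points then lie in one fiber, and \eqref{values} gives $|\Psi|\le|\lambda|^2<1$. So $\Psi$ is nonconstant too.

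Choose a small open set $W\subset V$ over which $\Gamma$ has a section, and which a linear projection maps biholomorphically onto a ball. By the identity theorem, there are $a,b\in W$ at whose lifts neither $\Psi$ nor its two factors equal $1$. Let $\gamma$ be the lift to $W$ of the complex line through the projections of $a$ and $b$, with $\gamma(0)=a$. Let $(x,y)$ be the section along $\gamma$. This proves the first assertion.

The series $\gamma,x,y$ solve a finite polynomial system with nonsingular Jacobian at $\eps=0$. Their coefficients are obtained recursively from the coefficients of the system, the initial values and the inverse of this Jacobian. This proves the second assertion.
\end{proof}

Next we introduce coordinates in which the two fixed points in \eqref{psis} merge as $\eps\to0$. For small $\eps,\sigma\in\C$ and $v\in\C^2$, put
\begin{gather*}
J=\begin{pmatrix}\sigma&1\\ \sigma(\eps-\sigma)&\eps-\sigma\end{pmatrix},\qquad
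A=\gamma(0)I+\frac{\gamma(\eps)-\gamma(0)}{\eps}\,J,\\
X=\diag(z,w),\qquad z=x(\sigma)+v_1,\qquad w=y(\eps-\sigma)+v_2.
\end{gather*}
The formula for $A$ is read one coordinate of $\gamma$ at a time. At $(\eps,\sigma,v)=0$ these matrices are triangular. Hence $X^+=R(X,A)$ is defined nearby, and it has holomorphic eigenvalues $z^+$ and $w^+$, close to $x(0)$ and $y(0)$. Define $G_\eps(\sigma,v)=(\sigma^+,v^+)$ by
\begin{equation}\label{defG}
\tr(JX^+)=\sigma^+z^++(\eps-\sigma^+)w^+,\qquad
v^+=\big(z^+-x(\sigma^+),\ w^+-y(\eps-\sigma^+)\big).
\end{equation}
This map is holomorphic in $(\eps,\sigma,v)$, because $z^+\ne w^+$.

If $\sigma=0$ or $\sigma=\eps$, all the matrices are triangular. Then $\sigma^+=\sigma$, $z^+=r_{\gamma(\sigma)}(z)$ and $w^+=r_{\gamma(\eps-\sigma)}(w)$. Consequently there is a holomorphic function $U$ such that
\begin{equation}\label{form}
\begin{aligned}
\sigma^+&=\sigma+\sigma(\sigma-\eps)\,U(\eps,\sigma,v),\\
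v^+&=\lambda v+O(\|v\|^2)\quad\text{when }\sigma(\sigma-\eps)=0.
\end{aligned}
\end{equation}
Thus $(0,0)$ and $(\eps,0)$ are fixed points of $G_\eps$. Moreover, the map $(\eps,\sigma,v)\mapsto(\eps,\sigma^+,v^+)$ has linear part $(\eps,\sigma,\lambda v)$ at the origin.

Now let $\eps\ne0$, $a=\gamma(0)$ and $b=\gamma(\eps)$. The matrix $T=\left(\begin{smallmatrix}1&1\\-\sigma&\eps-\sigma\end{smallmatrix}\right)$ satisfies $T^{-1}JT=\diag(0,\eps)$ and $T^{-1}AT=\diag(a,b)$. Put
\[
\Phi_\eps(\sigma,v)=\pi(T^{-1}XT)
=\Big(z-\frac\sigma\eps(z-w),\ w+\frac\sigma\eps(z-w),\ \frac{\sigma(\eps-\sigma)}{\eps^2}(z-w)^2\Big).
\]
Its Jacobian determinant is $\pm(z-w)^2/\eps\ne0$. For any matrix $Y$, the triple $\pi(T^{-1}YT)$ is determined by $\tr Y$, $\det Y$ and $\tr(JY)/\eps$. Therefore \eqref{semi} and \eqref{defG} give the local conjugacy
\begin{equation}\label{conj}
F_{a,b}\circ\Phi_\eps=\Phi_\eps\circ G_\eps.
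\end{equation}
The map $\Phi_\eps$ sends $(0,0)$ to $(x(0),y(\eps),0)$, and $(\eps,0)$ to $(y(0),x(\eps),0)$. Comparing eigenvalues, we find
\begin{equation}\label{mult}
\psi_1(\eps)=1-\eps\,U(\eps,0,0),\qquad \psi_2(\eps)=1+\eps\,U(\eps,\eps,0).
\end{equation}

\subsection{Existence of spurious attractors}

We distinguish two cases, according to whether
\begin{equation}\label{balance}
\lim_{\eps\to0}\frac{\psi_2(\eps)-1}{\psi_1(\eps)-1}=-1.
\end{equation}

\begin{proposition}\label{case1}
If \eqref{balance} fails, then some $F_{a,b}$ has a trap with $u\ne0$.
\end{proposition}

\begin{proof}
Solve $v^+=v$ for $v=v_*(\eps,\sigma)$. By \eqref{form}, $v_*$ vanishes when $\sigma(\sigma-\eps)=0$. The function $U(\eps,\sigma,v_*)$ is not identically zero, by \eqref{mult} and Lemma~\ref{arc}. Write it as $\eps^jU_1(\eps,\sigma)$ with $U_1(0,\cdot)\not\equiv0$. If $U_1(0,0)\ne0$, then \eqref{mult} implies \eqref{balance}. Hence the curve $U_1=0$ has a branch through the origin.

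This branch does not lie in $\{\eps=0\}$. It does not lie in $\{\sigma=0\}$ or $\{\sigma=\eps\}$ either, because $\psi_1$ and $\psi_2$ are nonconstant. So its points near the origin, other than the origin itself, give isolated fixed points $(\sigma,v_*)$ of $G_\eps$ with $\eps\sigma(\eps-\sigma)\ne0$. Two of their eigenvalues are close to $\lambda$. The third is holomorphic along the branch and tends to $1$. It is therefore identically $1$, or of modulus less than one at points arbitrarily near the origin. In both cases we obtain a trap of $G_\eps$. Its image under $\Phi_\eps$ is a trap of $F_{a,b}$ with $u\ne0$.
\end{proof}

The other case is the main step. We use Lech's device \cite{Lech} of moving finitely many complex numbers into an $\ell$-adic field. The last step concerns the multipliers of an automorphism of order $\ell$ of the $\ell$-adic disc. Such automorphisms are studied in \cite{GM}, and related ultrametric cycles in \cite{LRL}, but we need no result from these papers.

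\begin{proposition}\label{case2}
Suppose that \eqref{balance} holds. For every sufficiently large prime $\ell$ there are $x_*,y_*\in C$, lying over some $a,b\in V$, such that $\psi(x_*,y_*)$ is a primitive $\ell$th root of unity and $(x_*,y_*,0)$ is a trap of $F_{a,b}^\ell$.
\end{proposition}

\begin{proof}
\emph{Step 1: a ring of coefficients.} Let $h=0$ be an equation of the hypersurface deleted from $V$. There is a finitely generated subring $\cO\subset\C$ with the following properties.
\begin{itemize}
\item The series $\gamma,x,y,z^+,w^+,\sigma^+,v^+$ and all intermediate results of the evaluation of $R(X,A)$ have coefficients in $\cO$.
\item The series $h(\gamma(\eps))$, $z-w$, $z^+-w^+$ and the determinants of all inverted matrices are units of $\cO[[\eps,\sigma,v]]$.
\item The number $1-\lambda$ and the leading coefficients of $\psi_1-1$ and $\psi_1\psi_2-1$ are units of $\cO$.
\end{itemize}
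Indeed, starting from Lemma~\ref{arc}, each requirement is met by adjoining finitely many numbers. A series is a unit once its constant term is, and the coefficients of the simple eigenvalues $z^+,w^+$ are found recursively with divisions by $x(0)-y(0)$ only.

Apply Lemma~\ref{graph} with $s=(\eps,\sigma)$. It gives an invariant graph $v=H(\eps,\sigma)$ over $\cO$. On $\sigma=0$ and on $\sigma=\eps$ the invariance equation reduces to $v^+=v$, so $H(\eps,0)=H(\eps,\eps)=0$. Let $g(\eps,\sigma)=\sigma^+(\eps,\sigma,H(\eps,\sigma))$. Then $g\in\cO[[\eps,\sigma]]$, and by \eqref{form} and \eqref{mult},
\begin{equation}\label{central}
g(\eps,0)=0,\qquad g(\eps,\eps)=\eps,\qquad
\partial_\sigma g(\eps,0)=\psi_1(\eps),\qquad \partial_\sigma g(\eps,\eps)=\psi_2(\eps).
\end{equation}

\emph{Step 2: choice of the input.} By Noether normalization, there are an integer $D\ge1$ and algebraically independent numbers $t_1,\dots,t_k$ such that $\cO[1/D]$ is integral over $\mathbb Z[1/D][t_1,\dots,t_k]$. Let $\ell$ be any prime not dividing $D$. Send the $t_i$ to algebraically independent $\ell$-adic integers. This extends to a field isomorphism from $\C$ onto $\C_\ell$, the completed algebraic closure of $\mathbb Q_\ell$, since both fields are algebraically closed of characteristic zero and have the cardinality of the continuum. In this way $\C$ acquires a complete non-Archimedean absolute value $|\cdot|_\ell$ with
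\[
|\ell|_\ell<1,\qquad |c|_\ell\le1\quad(c\in\cO).
\]
All power series over $\cO$ converge for this absolute value on the open unit polydisc.

Let $\zeta$ be a primitive $\ell$th root of unity, so that $|\zeta-1|_\ell<1$. The series $\psi_1-\zeta$ has a constant term of absolute value less than one, and a later coefficient of absolute value one. By the $\ell$-adic Weierstrass preparation theorem there is $\eps_0$ with
\[
0<|\eps_0|_\ell<1,\qquad \psi_1(\eps_0)=\zeta.
\]
In the rest of the proof, every series in $\eps$ is summed at $\eps_0$ with respect to $|\cdot|_\ell$. This operation preserves polynomial identities with complex coefficients and sends units to nonzero numbers. Hence $a=\gamma(0)$ and $b=\gamma(\eps_0)$ are complex points of $V$, and $x_*=x(0)$ and $y_*=y(\eps_0)$ are points of $C$ over them, with $\psi(x_*,y_*)=\zeta$.

Regard $G_\eps$ as a formal map in $(\sigma,v)$ over $\cO[[\eps]]$ that fixes the origin. Summing its coefficients gives a formal map $G_{\eps_0}$ over $\C$. The derivation of \eqref{conj} was algebraic and used only $\eps\ne0$. So \eqref{conj} holds at $\eps_0$ as an identity of formal series in $(\sigma,v)$, and $\Phi_{\eps_0}$ is formally invertible. Thus $G_{\eps_0}$ is formally conjugate to the germ of the rational map $F_{a,b}$ at $(x_*,y_*,0)$. It leaves the graph of $H(\eps_0,\cdot)$ invariant and acts on it by $g_0=g(\eps_0,\cdot)$.

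The eigenvalues of $F_{a,b}^\ell$ at $(x_*,y_*,0)$ are $1,\lambda^\ell,\lambda^\ell$. It remains to prove that this fixed point is isolated. Suppose that it is not.

\emph{Step 3: the central map has order $\ell$.} A nonconstant complex analytic arc of fixed points of $F_{a,b}^\ell$ passes through $(x_*,y_*,0)$. It gives a nonzero formal arc $(\sigma(\tau),v(\tau))$ through the origin that is fixed by $G_{\eps_0}^\ell$. The linear part of $G_{\eps_0}^\ell$ has the form $(\sigma,B\sigma+\lambda^\ell v)$, and $\lambda^\ell\ne1$. So the $v$-components of its fixed point equation have a unique formal solution $v=\widetilde H(\sigma)$. It follows that $v(\tau)=\widetilde H(\sigma(\tau))$ and $\sigma(\tau)\ne0$.

A power series in $\sigma$ that vanishes after substitution of a nonzero series $\sigma(\tau)$ is zero. Hence $G_{\eps_0}^\ell$ is the identity on the graph of $\widetilde H$. The uniqueness in Lemma~\ref{graph}, applied to $G_{\eps_0}^\ell$ over $\C$, gives $\widetilde H=H(\eps_0,\cdot)$. Therefore
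\begin{equation}\label{order}
g_0^\ell=\mathrm{id}
\end{equation}
as a formal power series.

\emph{Step 4: the second fixed point.} The series $g_0$ has no constant term, and its coefficients have $\ell$-adic absolute value at most one. It therefore maps the disc $|\sigma|_\ell<1$ into itself, and \eqref{order} holds on the whole disc. By \eqref{central}, this disc contains the fixed point $\eps_0$, with multiplier $\psi_2(\eps_0)$. The chain rule gives $\psi_2(\eps_0)^\ell=1$. Write $\psi_2(\eps_0)=\zeta^i$ with $0\le i<\ell$.

By \eqref{balance} and Step 1, the quotient $(\psi_2-1)/(\psi_1-1)$ lies in $-1+\eps\,\cO[[\eps]]$. Modulo numbers of $\ell$-adic absolute value less than one, we obtain
\[
-1\equiv\frac{\zeta^i-1}{\zeta-1}\equiv i.
\]
Thus $i=\ell-1$, and $\psi_1(\eps_0)\psi_2(\eps_0)=1$. On the other hand, by Lemma~\ref{arc} and Step 1, the series $\psi_1\psi_2-1$ is a power of $\eps$ times a unit of $\cO[[\eps]]$. It cannot vanish at $\eps_0\ne0$. This contradiction shows that the fixed point is isolated.
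\end{proof}

We can now state the obstruction.

\begin{theorem}\label{main}
Let the formula $R$ be generally convergent in order one. Suppose that $\deg r\ge2$ and that some output field differs from $K$. Then there is a nonempty open set of inputs $A$ of order two with the following property: for a nonempty open set of starting matrices, the iterates are all defined but do not converge to a matrix commuting with $A$. In particular, $R$ is not generally convergent in order two.
\end{theorem}

\begin{proof}
Some output variety has at least two sheets, so the preceding results apply.

If \eqref{balance} fails, we combine Proposition~\ref{case1} with Lemma~\ref{trap}(a) and (b), for $q=1$ and parameter space $V^2$. For an open set of $(a,b)$, an open set of orbits of $F_{a,b}$ converges to a point with $u\ne0$.

If \eqref{balance} holds, we combine Proposition~\ref{case2} with Lemma~\ref{trap}(c), for $q=\ell$ and parameter space $C\times C$. For an open set of $(a,b)$, an open set of orbits of $F_{a,b}$ does not converge.

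In both cases we may assume $a\ne b$, so that only diagonal matrices commute with $A=\diag(a,b)$. The map $\pi$ is continuous and onto. By \eqref{semi}, the preimage under $\pi$ of the open set just found consists of starting matrices whose iterates are defined and have no diagonal limit. The last assertion follows from (O1) and (O2).
\end{proof}

\begin{remark}
The second method of \cite{OLD} uses transposes, so it is not a formula in our sense. Its scalar map $(a+\mu)z/(z^2+\mu)$ has degree two and the nonconstant multiplier $(\mu-a)/(\mu+a)$ at $\pm\sqrt a$. By Proposition~\ref{constant}, this map is not generally convergent even for complex scalars.
\end{remark}

\section{Consequences and examples}\label{sec:4}

\subsection{Single iterations and towers}

\begin{theorem}\label{rigid}
Let the formula $R$ be generally convergent in orders one and two, and let $L\ne K$ be an output field. Then there are $c,\Delta,\mu\in K$ such that $L=K(\sqrt\Delta)$ and
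\begin{equation}\label{unique}
r(c+z)=c+\frac{\Delta+\mu z}{z+\mu}.
\end{equation}
Outside a hypersurface of $V$, the multipliers of $r$ at its fixed points are nonzero, so the convergence is only linear.
\end{theorem}

\begin{proof}
By Theorem~\ref{main}, $\deg r\le1$. The map $r$ is not the identity, and it has a finite fixed point that generates $L$ over $K$. So its fixed point equation is an irreducible quadratic, say with roots $c\pm\sqrt\Delta$. After the shift by $c$ we can write $r(z)=(\alpha z+\beta)/(z+\mu)$. The identity $z^2+(\mu-\alpha)z-\beta=z^2-\Delta$ gives \eqref{unique}. The multipliers are $(\mu\mp\sqrt\Delta)/(\mu\pm\sqrt\Delta)$, and $\mu^2\ne\Delta$ in $K$.
\end{proof}

For $X^2=A$ we have $c=0$ and $\Delta=a$. Hence every generally convergent formula for the matrix square root reduces, on commuting arguments, to \eqref{fpm} with $\mu I$ replaced by a rational function of $A$. For Algorithm~\ref{alg} this function is $M$. No rearrangement of the Newton or Halley iteration is generally convergent, whatever commutator terms are added to it.

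Following \cite{DM}, a \emph{tower} is a chain of fields $K=K_0\subset K_1\subset\dots\subset K_l$ in which $K_{j+1}$ is an output field of a generally convergent formula over a variety with function field $K_j$. Thus each stage may use rational functions of the input and of the earlier limits, and it must be generally convergent for all branches of those limits. A function algebraic over $K$ is \emph{computed} by the tower if it belongs to $K_l$.

\begin{theorem}\label{tower}
For a function $f$ algebraic over $K$, the following are equivalent.
\begin{itemize}
\item[(i)] A tower of generally convergent formulas computes $f$.
\item[(ii)] A tower of formulas that are generally convergent in orders one and two computes $f$.
\item[(iii)] The function $f$ lies in a field obtained from $K$ by successively adjoining finitely many square roots.
\item[(iv)] The order of the Galois group of the minimal polynomial of $f$ over $K$ is a power of two.
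\end{itemize}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and Theorem~\ref{rigid} shows that (ii) implies (iii). The equivalence of (iii) and (iv) is classical Galois theory.

To derive (i) from (iii), consider a step $K_{j+1}=K_j(\sqrt\Delta)\ne K_j$. The function $\Delta$ is nonconstant, hence an open map, so the preimage of $(-\infty,0]$ is nowhere dense. By Proposition~\ref{positive}, the formula \eqref{alt} with $\Delta(A)$ in place of $A$ is generally convergent. Its output field is $K_{j+1}$.
\end{proof}

\begin{corollary}
Let $p\ge2$. The equation $X^p=A$ is solved by a single generally convergent formula if and only if $p=2$, and by a tower if and only if $p$ is a power of two. The general equation $X^d+A_1X^{d-1}+\dots+A_d=0$ with commuting coefficients is solved by a tower if and only if $d\le2$.
\end{corollary}

\begin{proof}
The polynomials are irreducible. Their Galois groups are the cyclic group of order $p$ and the symmetric group on $d$ letters. Apply Proposition~\ref{positive} and Theorems~\ref{rigid} and~\ref{tower}.
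\end{proof}

\subsection{The spurious attractor of Newton's iteration}

For \eqref{newton} the attractor can be written down. With $\delta=\xi\eta-u$,
\[
F_{a,b}(\xi,\eta,u)=\left(\frac12\Big(\xi+\frac{a\eta}{\delta}\Big),\ \frac12\Big(\eta+\frac{b\xi}{\delta}\Big),\ \frac u4\Big(1-\frac a\delta\Big)\Big(1-\frac b\delta\Big)\right).
\]
Here $\psi(x,y)=-(x-y)^2/(4xy)$ and $\psi_1=\psi_2$, so we are in the case of Proposition~\ref{case1}. Let $a,b>0$ be distinct, and let $u_*$ be the positive root of $3u^2-(a+b)u-ab$. Then $u_*>\sqrt{ab}$, and $(0,0,u_*)$ is a fixed point with eigenvalues
\[
\frac12\Big(1\pm\frac{\sqrt{ab}}{u_*}\Big),\qquad \frac14\Big(1-\frac{ab}{u_*^2}\Big).
\]
All three lie in $(0,1)$. So Newton's iteration fails on an open set of starting matrices for every nonscalar positive definite $A$ of order two, however well conditioned.

\subsection{An unknown of larger order}

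The restriction on the order of the unknown cannot be dropped. With a larger unknown, the single iteration \eqref{alt} computes a branch of every algebraic function. The proof uses a Lagrange resolvent.

\begin{proposition}
Let $P\in K[z]$ be irreducible of degree $d\ge2$, and let $e=d(d-1)/2$. There is an $e\times e$ matrix $Q$ over $K$ with the following property. For an open dense set of inputs $A$ of each order $n$, the block matrix $Q(A)$ of order $en$ has no eigenvalue in $(-\infty,0]$, and a solution of $P(X,A)=0$ is a fixed rational function of $A$ and the blocks of $Q(A)^{1/2}$.
\end{proposition}

\begin{proof}
After deleting a hypersurface, $P$ has distinct roots $z_1,\dots,z_d$ at every point of $V$. Choose $\theta\in\C$ such that the numbers $\re\theta z_i$ are distinct at one point. By real analyticity, they are distinct on an open dense set. At each point of this set, number the roots by increasing $\re\theta z_i$.

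Let $Q$ be the companion matrix of $\prod_{i<j}(t-\theta^2(z_j-z_i)^2)\in K[t]$. Its eigenvalues avoid $(-\infty,0]$, and
\[
s:=\tr Q^{1/2}=\theta\sum_{i<j}(z_j-z_i)=\theta\sum_j(2j-d-1)z_j.
\]
The sum of the diagonal blocks of $Q(A)^{1/2}$ is $\diag(s(a_1),\dots,s(a_n))$. For each permutation $\omega$ of $\{1,\dots,d\}$, put $s_\omega=\theta\sum_j(2j-d-1)z_{\omega(j)}$. The polynomials
\[
\Lambda(t)=\prod_\omega(t-s_\omega),\qquad
\Lambda_1(t)=\sum_\omega z_{\omega(d)}\prod_{\omega'\ne\omega}(t-s_{\omega'})
\]
are symmetric in the roots, so they belong to $K[t]$. The rearrangement inequality gives $\re s_\omega<\re s$ unless $\omega$ is the identity. Hence $s$ is a simple root of $\Lambda$, and $z_d=\Lambda_1(s)/\Lambda'(s)$.
\end{proof}

\section{Conclusion}\label{sec:5}

Among rational iterations with constant coefficients and one unknown of the order of the input, general convergence to an attracting fixed point leaves only one irrational operation, the square root. It also leaves only one scalar form for computing it, that of the scaled fixed point method \eqref{fpm}. The linear rate of that method is therefore unavoidable in this class. Towers of such iterations reach exactly the nested square roots, and the obstruction appears already for matrices of order two.

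The theorems concern general complex inputs. They do not exclude methods restricted to positive definite matrices, to prescribed starting values, or to one branch of an earlier limit. Nor do they cover sublinear convergence, formulas that are undefined at the limit, or formulas that use traces, norms or transposes. For scalars, complex conjugation is known to change the answer \cite{SS}. It remains open whether the cubic equation with general noncommuting coefficients has a generally convergent formula. By Theorem~\ref{rigid}, such a formula could not be generally convergent on the commuting inputs.

\end{document}
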